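# Reciprocity and the Stability of Diffusion Learning Over Competing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two networks that compete by diffusion learning observe each other through a bipartite graph, and neither controls how the other is organized internally. We ask which cross-team weights keep learning stable under every, possibly time-varying, internal organization. For strongly monotone quadratic games the answer is exact: a reciprocity defect $\delta$, computed from the cross-team matrices and the Perron weights, must vanish. If it does, the standard step size of centralized gradient play works on all within-team topologies. If it does not, periodic regrouping of the agents makes a scalar bilinear game diverge for every small step size. For unbiased cross-team weights, the same criterion governs all smooth strongly convex-concave zero-sum games, and a positive defect limits the step size to about $\sqrt{\gamma_1\gamma_2}/(L\delta)$. Here $\gamma_1,\gamma_2$ are the spectral gaps of the teams, $L$ is the Lipschitz constant, and the leading constant is sharp.**

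***Index Terms*—Competing networks, diffusion learning, reciprocity, stability, Nash equilibrium**

## I. Introduction

A network that competes with another one cannot choose the internal topology of its adversary, and usually does not know it. A step-size rule that depends on this topology is therefore hard to apply. What the two sides do share is the set of links over which they observe each other. This paper asks whether the weights on these links can guarantee stability by themselves, and determines which weights do.

For *cooperative* networks, insensitivity to the topology is a basic advantage of diffusion. The work [1] shows for least-mean-squares estimation that individually stable agents remain stable in the mean under any combination matrix.

Competing networks are studied in [2]–[7]. The work [2] introduces a diffusion strategy for two teams. The work of Zhao, Cai, and Sayed [3], whose model we adopt, and its extension [4] prove an $O(\mu)$ mean-square error for strongly monotone games. Their step size $\mu$ must lie below an unspecified threshold that may depend on the whole network. The work [5] handles switching graphs with decaying step sizes. The work [6] obtains topology-independent stability for a particular quadratic game in which each team's own curvature dominates the coupling. The closest idea to ours is in [7], which proves convergence of continuous-time dynamics under the hypothesis that the agent-level payoffs of both teams add up to the same function. That work notes that one-to-one links satisfy the hypothesis. For games with partial information, the explicit step-size bounds in [8], [9] depend on the graph.

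We obtain three results: 1) We characterize the cross-team weights for which the algorithm of [3] converges on all quadratic games and all sequences of within-team topologies (Theorem 2). For unbiased weights the characterization extends to nonlinear zero-sum games, where the hypothesis of [7] generally fails. 2) We give an explicit stability range that involves the geometric mean of the two spectral gaps (Theorem 1), and show that it is sharp (Lemma 3). In particular, one well-connected team stabilizes both. 3) We show that reciprocity is not enough for nonlinear general-sum games, and that it becomes enough if agents average gradients instead of observations (Theorem 3).

The proofs borrow three ideas: the cancellation of cross terms in network zero-sum games [10], the converse passivity principle [11], and the fact that switching can pump energy into a system [12]. The converse passivity principle does not apply directly here, since only stochastic matrices are available to destabilize the loop.

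## II. Problem Formulation

### A. Two-Network Game Setting

The teams $\mathcal N^{(1)}$ and $\mathcal N^{(2)}$ have $K_1,K_2\ge2$ agents, indexed by $k$ and $\ell$, respectively. Each agent $m$ has a differentiable risk $J_m$ and a weight $p_m>0$. The weights of team $t$ form a probability vector $p^{(t)}$, and its risk is $J^{(t)}=\sum_{m\in\mathcal N^{(t)}}p_mJ_m$. Team 1 minimizes $J^{(1)}(x,y)$ over $x\in\mathbb R^{M_1}$, and Team 2 minimizes $J^{(2)}(x,y)$ over $y\in\mathbb R^{M_2}$. Write $z=(x,y)$ and
$$F=(F_1,F_2)\triangleq(\nabla_xJ^{(1)},\nabla_yJ^{(2)}).$$

**Assumption 1** (Strong monotonicity)**.** *There is $\nu>0$ such that $(F(z)-F(z'))^\top(z-z')\ge\nu\|z-z'\|^2$ for all $z,z'$.* □

The Nash equilibrium $z^\star$ is the unique zero of $F$. We call the game *quadratic* if $F$ is affine, and *zero-sum* if $J^{(1)}=-J^{(2)}$.

### B. Network Formulation

**Assumption 2** (Combination matrices)**.** *At iteration $i$, team $t$ uses a left-stochastic matrix $A_i^{(t)}$ with $A_i^{(t)}p^{(t)}=p^{(t)}$. The cross-team matrices $C^{(21)}=[c_{\ell k}]$ and $C^{(12)}=[c_{k\ell}]$ are fixed and left-stochastic.* □

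The fixed primitive matrices of [3] are a special case. We call the pair $(C^{(21)},C^{(12)})$ the *wiring*, and regard the weights $p$ as given.

For block vectors $\mathcal X=\mathrm{col}\{x_k\}$ we use
$$\langle\mathcal X,\mathcal X'\rangle\triangleq\sum_kp_kx_k^\top x_k',\qquad x_c\triangleq\sum_kp_kx_k,\qquad\check{\mathcal X}\triangleq\mathrm{col}\{x_k-x_c\},$$
and likewise for Team 2. Norms, adjoints and projections of network quantities refer to these inner products. Network matrices act on the agent index. A vector is *centered* if its centroid is zero.

We say that team $t$ has *gap* $\gamma_t\in[0,1]$ if
$$(1+\gamma_t)\|A_i^{(t)\top}\mathcal U\|\le\|\mathcal U\|\quad\text{for all $i$ and all centered }\mathcal U.\tag{1}$$
By Jensen's inequality, $\gamma_t=0$ is always valid.

## III. Algorithm and Reciprocity

In the algorithm of [3], each agent averages the adversaries it observes, takes a stochastic gradient step, and combines with its teammates:
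$$\bar y_k=\sum_\ell c_{\ell k}y_\ell,\qquad\bar x_\ell=\sum_kc_{k\ell}x_k,\tag{2}$$
$$\begin{aligned}\mathcal X_i&=A_i^{(1)\top}\mathrm{col}\{x_k-\mu\widehat{\nabla_x}J_k(x_k,\bar y_k)\},\\ \mathcal Y_i&=A_i^{(2)\top}\mathrm{col}\{y_\ell-\mu\widehat{\nabla_y}J_\ell(\bar x_\ell,y_\ell)\}.\end{aligned}\tag{3}$$
Here $x_k,y_\ell$ are the blocks of $\mathcal X_{i-1},\mathcal Y_{i-1}$.

**Definition 1** (Safe wiring)**.** *A wiring is safe for a class of games if every game in the class has a $\mu_0>0$ with the following property. When all agents use the exact gradient of their team's risk, they converge to their equilibrium strategies for every $\mu<\mu_0$, every initialization, and all sequences $A_i^{(t)}$ allowed by Assumption 2.*

For centered $\mathcal X,\mathcal Y$, let $P\mathcal Y$ and $Q\mathcal X$ be the centered versions of $C^{(21)\top}\mathcal Y$ and $C^{(12)\top}\mathcal X$. These operators describe how disagreement in one team reaches the other.

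**Definition 2** (Reciprocity)**.** *Let $q_\ell=\sum_kp_kc_{\ell k}$ and $q_k=\sum_\ell p_\ell c_{k\ell}$. The wiring is unbiased if $q=p$, and reciprocal if*
$$p_kc_{\ell k}=p_\ell c_{k\ell}\quad\text{for all }k,\ell.\tag{4}$$
*Its reciprocity defect is*
$$\delta\triangleq\inf_{\theta>0}\delta_\theta,\qquad\delta_\theta\triangleq\tfrac12\|\theta P-\theta^{-1}Q^*\|.\tag{5}$$

The infimum is attained when $P$ and $Q$ are both nonzero. Hence $\delta=0$ exactly when $P=0$, or $Q=0$, or $Q^*=\theta^2P$ for some $\theta>0$. In entries, the last condition reads
$$p_\ell(c_{k\ell}-q_k)=\theta^2p_k(c_{\ell k}-q_\ell).$$
A reciprocal wiring is unbiased and has $Q^*=P$. An unbiased wiring has $\|P\|,\|Q\|\le1$, again by Jensen's inequality.

Sparse reciprocal wirings always exist. Lay the weights of each team end to end on $[0,1]$, let $\pi_{k\ell}$ be the length of the overlap of intervals $k$ and $\ell$, and set $c_{\ell k}=\pi_{k\ell}/p_k$ and $c_{k\ell}=\pi_{k\ell}/p_\ell$. This is the north-west corner rule of transportation theory, and it uses at most $K_1+K_2-1$ two-way links.

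## IV. Convergence Analysis

### A. Assumptions

The remaining conditions are those of [3]. Below, $\nabla$ denotes the gradient with respect to the agent's own strategy. Assumptions 1–5 hold throughout.

**Assumption 3** (Lipschitz gradients)**.** *Every agent satisfies $\|\nabla J_m(x,y)-\nabla J_m(x',y')\|\le L(\|x-x'\|+\|y-y'\|)$.* □

**Assumption 4** (Bounded disagreement)**.** *For $m\in\mathcal N^{(t)}$ and all $z$, $\|\nabla J_m(z)-F_t(z)\|\le G$.* □

**Assumption 5** (Gradient noise)**.** *Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.* □

It follows that $\nu\le L$ and that $F$ is $2L$-Lipschitz. The standard step size for centralized gradient play is thus $\nu/(4L^2)$.

### B. Stability Results

Let $\mathcal F_1=\mathrm{col}\{F_1(x_k,\bar y_k)\}$ and $\mathcal F_2=\mathrm{col}\{F_2(\bar x_\ell,y_\ell)\}$. We call a pair $\theta>0$, $d\ge0$ *admissible* if, for all $\mathcal X,\mathcal Y$,
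$$\theta\langle\check{\mathcal X},\mathcal F_1\rangle+\theta^{-1}\langle\check{\mathcal Y},\mathcal F_2\rangle\ge\nu\big(\theta\|\check{\mathcal X}\|^2+\theta^{-1}\|\check{\mathcal Y}\|^2\big)-2Ld\,\|\check{\mathcal X}\|\|\check{\mathcal Y}\|.\tag{6}$$

**Lemma 1** (Cross-team cancellation)**.** *For every $\theta>0$, the pair $(\theta,d)$ is admissible in each of these cases:*

*(a) $d=\frac12(\theta\|P\|+\theta^{-1}\|Q\|)$;*

*(b) $d=\delta_\theta$, the game is quadratic, and $\|P\|\|Q\|\le1$;*

*(c) $d=\delta_\theta$, the game is zero-sum, and the wiring is unbiased.*

*Proof.* Exchanging the teams replaces $(\theta,P,Q)$ by $(\theta^{-1},Q,P)$ and leaves each claim unchanged.

(a) Let $y^\circ=\sum_kp_k\bar y_k$. Replacing every $\bar y_k$ by $y^\circ$ changes $\mathcal F_1$ by at most $L\|P\check{\mathcal Y}\|$ in norm. Since $F_1(\cdot,y^\circ)$ is $\nu$-strongly monotone,
$$\langle\check{\mathcal X},\mathcal F_1\rangle\ge\nu\|\check{\mathcal X}\|^2-L\|P\|\|\check{\mathcal X}\|\|\check{\mathcal Y}\|.$$
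Combining this with the analogous bound for Team 2 gives (6).

(b) By symmetry we may assume that $R=\theta P$ has norm at most one. Let $H$ be the Jacobian of $F$, and let $N=H-\nu I$ have blocks $N_{tt'}$. The quadratic form of $N$ is nonnegative, $N_{11}$ is symmetric, and $\|N_{21}\|\le L$.

Replacing $\theta^{-1}Q$ by $R^*$ changes the left side of (6) by at most $2L\delta_\theta\|\check{\mathcal X}\|\|\check{\mathcal Y}\|$. Put $\mathcal U=\sqrt\theta\check{\mathcal X}$, $\mathcal V=\check{\mathcal Y}/\sqrt\theta$ and $\mathcal U'=R^*\mathcal U$. It remains to show that
$$\langle\mathcal U,N_{11}\mathcal U\rangle+\langle\mathcal U',N_{12}\mathcal V\rangle+\langle\mathcal V,N_{21}\mathcal U'\rangle+\langle\mathcal V,N_{22}\mathcal V\rangle\ge0.$$
The contraction $R^*$ commutes with $N_{11}^{1/2}$, so the first term is at least $\langle\mathcal U',N_{11}\mathcal U'\rangle$. After this substitution, the sum is a weighted average of the quadratic form of $N$ at the points $(u'_\ell,v_\ell)$.

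(c) By symmetry assume $\theta\le1$. The numbers $\pi_{k\ell}=p_kc_{\ell k}$ have marginals $p^{(1)}$ and $p^{(2)}$. Define the convex combinations
$$x_\ell^\circ=\theta^2\sum_k\frac{\pi_{k\ell}}{p_\ell}x_k+(1-\theta^2)x_c.$$
Then $\mathrm{col}\{\bar x_\ell-x^\circ_\ell\}=(Q-\theta^2P^*)\check{\mathcal X}$. Replacing $\bar x_\ell$ by $x_\ell^\circ$ therefore changes the left side of (6) by at most $2L\delta_\theta\|\check{\mathcal X}\|\|\check{\mathcal Y}\|$.

Write $J^{(1)}=\Phi+\frac\nu2(\|x\|^2-\|y\|^2)$. The second term produces the $\nu$-term in (6), and $\Phi$ is convex-concave by Assumption 1. Let
$$\Delta=\sum_{k,\ell}\pi_{k\ell}\Phi(x_k,y_\ell)-\Phi(x_c,y_c).$$
Convexity in $x$, followed by two applications of Jensen's inequality in $y$, gives
$$\sum_kp_k(x_k-x_c)^\top\nabla_x\Phi(x_k,\bar y_k)\ge\sum_kp_k\big[\Phi(x_k,\bar y_k)-\Phi(x_c,\bar y_k)\big]\ge\Delta.\tag{7}$$
Similarly,
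$$\begin{aligned}\sum_\ell p_\ell(y_\ell-y_c)^\top\nabla_y\Phi(x_\ell^\circ,y_\ell)&\le\sum_\ell p_\ell\big[\Phi(x^\circ_\ell,y_\ell)-\Phi(x^\circ_\ell,y_c)\big]\\&\le\theta^2\sum_{k,\ell}\pi_{k\ell}\Phi(x_k,y_\ell)+(1-\theta^2)\sum_\ell p_\ell\Phi(x_c,y_\ell)-\Phi(x_c,y_c)\\&\le\theta^2\Delta.\end{aligned}\tag{8}$$
The contribution of $\Phi$ to (6) is thus at least $\theta\Delta-\theta^{-1}\theta^2\Delta=0$. ∎

For an admissible pair, put $\rho=\max\{1,\theta\|P\|,\theta^{-1}\|Q\|\}$ and $\bar\gamma_t=\gamma_t+\mu\nu/2$. Our step-size conditions are
$$\mu\le\frac{\nu}{4\rho^2L^2},\qquad\mu Ld<\sqrt{\bar\gamma_1\bar\gamma_2}.\tag{9}$$
We also set
$$\varepsilon=1-\frac{\mu Ld}{\sqrt{\bar\gamma_1\bar\gamma_2}},\qquad\omega=\frac\varepsilon3\min\{\bar\gamma_1,\bar\gamma_2\},\qquad\tau=\theta+\theta^{-1}.$$

**Lemma 2** (Within-team consensus)**.** *Let $(\theta,d)$ be admissible and let (9) hold. Then $D_i\triangleq\mathbb E(\|\check{\mathcal X}_i\|^2+\|\check{\mathcal Y}_i\|^2)$ satisfies*
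$$D_i\le3\tau^2(1-\omega)^iD_0+D_\infty,\qquad D_\infty\triangleq\tau^2\mu^2\Big(\frac{G^2}{\omega^2}+\frac{\sigma^2}{\omega}\Big).\tag{10}$$

*Proof.* Define
$$V_i=(1+2\gamma_1)\theta\|\check{\mathcal X}_i\|^2+(1+2\gamma_2)\theta^{-1}\|\check{\mathcal Y}_i\|^2.$$
At iteration $i-1$, let $u=\sqrt\theta\|\check{\mathcal X}\|$, $v=\|\check{\mathcal Y}\|/\sqrt\theta$ and
$$a=\big(\sqrt\theta(\check{\mathcal X}-\mu\check{\mathcal F}_1),\ (\check{\mathcal Y}-\mu\check{\mathcal F}_2)/\sqrt\theta\big).$$
Comparing $\mathcal F_1$ with the constant $F_1(x_c,y^\circ)$ gives $\|\check{\mathcal F}_1\|\le L(\|\check{\mathcal X}\|+\|P\|\|\check{\mathcal Y}\|)$. Hence $\sqrt\theta\|\check{\mathcal F}_1\|\le\rho L(u+v)$, and the same bound holds for $\|\check{\mathcal F}_2\|/\sqrt\theta$. By (6) and (9),
$$\begin{aligned}\|a\|^2&\le(1-2\mu\nu+4\mu^2\rho^2L^2)(u^2+v^2)+4\mu Ld\,uv\\&\le(1-\mu\nu)(u^2+v^2)+2(1-\varepsilon)(\bar\gamma_1u^2+\bar\gamma_2v^2)\\&=V_{i-1}-2\varepsilon(\bar\gamma_1u^2+\bar\gamma_2v^2)\le(1-\omega)^2V_{i-1}.\end{aligned}$$

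Centering commutes with $A_i^{(t)\top}$, so (1) gives $V_i\le\|a-\mu b-\mu n\|^2$. Here $b$ and $n$ are the gradient disagreement and the noise, centered and scaled like $a$. We have $\|b\|^2\le\tau G^2$, and $n$ has conditional mean zero and variance at most $\tau\sigma^2$. The convexity bound
$$((1-\omega)\alpha+\beta)^2\le(1-\omega)\alpha^2+\beta^2/\omega\tag{11}$$
yields
$$\mathbb EV_i\le(1-\omega)\mathbb EV_{i-1}+\tau\mu^2(G^2/\omega+\sigma^2).$$
Iterating and using $D_i/\tau\le\mathbb EV_i\le3\tau D_i$ proves (10). ∎

Let $\chi=\max_mq_m/p_m$, which equals one for unbiased wirings. Let $\sigma_c^2$ bound the conditional variance of the pair of $p$-averaged noises. One may take $\sigma_c^2=2\sigma^2$, or $\sigma_c^2=\sigma^2\sum_mp_m^2$ if the noises are conditionally uncorrelated across agents.

**Theorem 1** (Mean-square-error stability)**.** *Let $(\theta,d)$ be admissible and let (9) hold. Then the centroid $z_{c,i}=(x_{c,i},y_{c,i})$ satisfies*
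$$\limsup_{i\to\infty}\mathbb E\|z_{c,i}-z^\star\|^2\le\frac{2\mu\sigma_c^2}{\nu}+\frac{16\chi L^2}{\nu^2}D_\infty.\tag{12}$$
*If $\sigma=G=0$, all agents converge geometrically to their equilibrium strategies.*

*Proof.* Averaging (3) gives $z_{c,i}=z_{c,i-1}-\mu F(z_{c,i-1})-\mu e-\mu n_c$, where $n_c$ is the averaged noise. The first block of $e$ is $\sum_kp_k[\nabla J_k(x_k,\bar y_k)-\nabla J_k(z_c)]$, and the second is analogous. By Assumption 3 and Jensen's inequality, each block has norm at most $L\sqrt\chi(\|\check{\mathcal X}\|+\|\check{\mathcal Y}\|)$. Thus $\mathbb E\|e\|^2\le4\chi L^2D_{i-1}$.

For $\mu\le\nu/(4L^2)$, the map $z\mapsto z-\mu F(z)$ contracts by the factor $1-\mu\nu/2$. Using (11) with $\mu\nu/2$ in place of $\omega$,
$$\mathbb E\|z_{c,i}-z^\star\|^2\le\Big(1-\frac{\mu\nu}2\Big)\mathbb E\|z_{c,i-1}-z^\star\|^2+\frac{8\mu\chi L^2}{\nu}D_{i-1}+\mu^2\sigma_c^2.$$
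Both claims now follow from Lemma 2. ∎

For fixed positive gaps, $D_\infty=O(\mu^2)$ and (12) recovers the $O(\mu)$ bound of [3].

**Corollary 1** (Step-size ranges)**.** *For an unbiased wiring, Theorem 1 applies in each of these cases:*

*(a) the game is zero-sum or quadratic, $\delta>0$, $\mu\le\nu/(4(1+2\delta)^2L^2)$, and*
$$\mu L\delta<\sqrt{(\gamma_1+\mu\nu/2)(\gamma_2+\mu\nu/2)};\tag{13}$$

*(b) the game is arbitrary and $0<\mu\le\nu\max\{\gamma_1,\gamma_2\}/(4L^2)$.*

*Proof.* For (a), take the minimizing $\theta$ in (5). The numbers $\theta\|P\|$ and $\theta^{-1}\|Q\|$ have product at most one and differ by at most $2\delta$, so $\rho\le1+2\delta$. For (b), use Lemma 1(a) with $\theta=1$. Then $d\le1$, $\rho=1$, and $\bar\gamma_1\bar\gamma_2\ge\max\{\gamma_1,\gamma_2\}\mu\nu/2>\mu^2L^2$. ∎

Part (b) lets a team certify a stable step size from its own gap, even if its adversary has no internal links.

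### C. Instability Results

We use the noise-free scalar version of the game simulated in [3]:
$$J_k=-J_\ell=\tfrac\nu2(x^2-y^2)+Lxy,\qquad L\ge\nu.\tag{14}$$
Its disagreement evolves according to
$$\begin{aligned}\check{\mathcal X}_i&=A_i^{(1)\top}\big((1-\mu\nu)\check{\mathcal X}_{i-1}-\mu LP\check{\mathcal Y}_{i-1}\big),\\\check{\mathcal Y}_i&=A_i^{(2)\top}\big((1-\mu\nu)\check{\mathcal Y}_{i-1}+\mu LQ\check{\mathcal X}_{i-1}\big).\end{aligned}\tag{15}$$

Given a partition of team $t$, let $\Pi$ replace each entry by the $p$-weighted average over its block. This is an orthogonal projection. For $\gamma\in(0,1]$, the *partition matrix* with gap $\gamma$ is defined by
$$A^\top=(\Pi+\gamma\mathbb 1p^{(t)\top})/(1+\gamma).\tag{16}$$
It has positive entries, satisfies Assumption 2, and acts on centered vectors as $\Pi/(1+\gamma)$. For a nonempty proper subset $S$ of a team, let $f_S$ be its indicator vector, centered and normalized.

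**Lemma 3** (Two factions per team)**.** *Suppose that $S\subset\mathcal N^{(1)}$ and $T\subset\mathcal N^{(2)}$ satisfy*
$$\kappa\triangleq-\langle f_S,Pf_T\rangle\langle f_T,Qf_S\rangle>0.$$
*Let the teams use the fixed partition matrices of $\{S,S^c\}$ and $\{T,T^c\}$ with gaps $\gamma_1,\gamma_2$. Then (15) is exponentially unstable whenever*
$$\mu L\sqrt\kappa>\sqrt{(\gamma_1+\mu\nu)(\gamma_2+\mu\nu)}.\tag{17}$$

*Proof.* The plane $\mathbb Rf_S\times\mathbb Rf_T$ is invariant. The matrix $B$ of the recursion on this plane satisfies
$$\det(I-B)=\frac{(\gamma_1+\mu\nu)(\gamma_2+\mu\nu)-\mu^2L^2\kappa}{(1+\gamma_1)(1+\gamma_2)}<0.$$
Hence $B$ has a real eigenvalue larger than one. ∎

This shows that (13) is sharp. Take two agents per team with uniform weights and any $\delta\in(0,1]$. Let $C^{(21)}=\delta I+(1-\delta)\mathbb 1\mathbb 1^\top/2$, and let $C^{(12)}$ be the same matrix with its columns swapped. This wiring is unbiased, with defect $\delta=\sqrt\kappa$. The conditions (13) and (17) then differ only in having $\mu\nu/2$ in place of $\mu\nu$.

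A positive defect need not be visible on a pair of subsets. The next lemma shows that it can always be exploited nonetheless.

**Lemma 4** (Periodic regrouping)**.** *Let $\delta>0$. If $L/\nu$ is large enough, then for every sufficiently small $\mu$ there are periodic sequences of partition matrices for which (15) is exponentially unstable. One team keeps a fixed matrix, and the other uses at most three.*

*Proof.* If some $S,T$ have $\kappa>0$, apply Lemma 3 with $\gamma_1=\gamma_2=\mu^2$ and $L\sqrt\kappa>\nu$. We may therefore assume that
$$\langle f_S,Pf_T\rangle\langle f_T,Qf_S\rangle\ge0\quad\text{for all }S,T.\tag{18}$$

*Step 1: Locating the defect.* We claim that $Pf_T$ and $Q^*f_T$ are linearly independent for some $T$, or that $P^*f_S$ and $Qf_S$ are linearly independent for some $S$.

Suppose not. The bilinear forms $b_1(f,g)=\langle\check f,P\check g\rangle$ and $b_2(f,g)=\langle\check g,Q\check f\rangle$ are nonzero because $\delta>0$. For fixed $f,f'$, the quadratic form
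$$g\mapsto b_1(f,g)b_2(f',g)-b_1(f',g)b_2(f,g)$$
vanishes at all indicator vectors, and hence identically. So on the set $\{b_1\ne0\}$, the ratio $b_2/b_1$ is unchanged when only $f$ changes. By symmetry it is also unchanged when only $g$ changes.

Any two points $(f,g)$ and $(f',g')$ of this set are linked within it through $(f,g'')$ and $(f',g'')$, for a generic $g''$. The set is dense, so $b_2=cb_1$ for a constant $c\neq0$. By (18), $c>0$. Then $Q^*=cP$ and $\delta=0$, a contradiction.

The substitution $(x,y)\mapsto(y,-x)$ exchanges the teams and preserves the form of (15). We may thus assume that $r=Pf_T$ and $s=Q^*f_T$ are independent. Team 2 will use the partition $\{T,T^c\}$ throughout.

*Step 2: Reduction to a plane.* Independence forces $K_1\ge3$. Choose $k,k'$ with $r_ks_{k'}\ne r_{k'}s_k$, and partition Team 1 into $S_1=\{k\}$, $S_2=\{k'\}$ and the remainder $S_3$. Let $E$ be the plane of centered vectors that are constant on these blocks. Replace $r,s$ by their projections onto $E$. They remain independent, since entries $k$ and $k'$ do not change.

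The vectors $f_j=f_{S_j}\in E$ have pairwise inner products in $(-1,0)$, so no two are parallel or orthogonal. Direct computation gives
$$\langle r,s\rangle=\sum_{j=1}^3(1-p(S_j))\langle r,f_j\rangle\langle s,f_j\rangle,$$
where $p(S_j)$ is the total weight of $S_j$. Each term is nonnegative by (18). At most two terms vanish, because each of $r,s$ is orthogonal to at most one $f_j$. Therefore $\langle r,s\rangle>0$.

Choose orthonormal coordinates on $E$ in which
$$r=(\alpha,0),\qquad s=\beta(1,m),\qquad\alpha,\beta>0,\quad m\ne0.$$
At most one $f_j$ lies on an axis. After relabeling, $f_j$ is parallel to $(t_j,1)$ with $t_j\ne0$, for $j=1,2$.

*Step 3: A cycle that gains energy.* For a subspace of $E$ with projection $\Pi$, consider the flow
$$\dot\xi=-\eta\,\Pi r,\qquad\dot\eta=\langle s,\xi\rangle,\tag{19}$$
where $\xi$ lies in the subspace and $\eta\in\mathbb R$. On $E$, the flow conserves the second coordinate $w$ of $\xi$, as well as
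$$W_0=\eta^2+\langle s,\xi\rangle^2/\langle r,s\rangle.$$
On the line $\mathbb Rf_j$, it conserves
$$W_j=\eta^2+\|\xi\|^2\langle s,f_j\rangle/\langle r,f_j\rangle.$$
At the point $\xi=w(t_j,1)$ of that line,
$$W_j-W_0=\lambda_jw^2,\qquad\lambda_j=\frac\beta\alpha\Big[1-m^2+m\Big(\frac1{t_j}-t_j\Big)\Big].\tag{20}$$
Equality $\lambda_1=\lambda_2$ would require $t_1=t_2$ or $t_1t_2=-1$, making $f_1$ and $f_2$ parallel or orthogonal. We may therefore assume $\lambda_1<\lambda_2$. Start from $(\xi,\eta)=(0,1)$ and run three phases.

1. Follow the flow on $\mathbb Rf_1$ for a short time. This produces a small $w\ne0$, with $W_1=1$.
2. Follow the flow on $E$. The pair $(\langle s,\xi\rangle,\eta)$ travels around the ellipse $W_0=1-\lambda_1w^2$ while $w$ stays fixed. For small $w$, the point $\xi$ crosses $\mathbb Rf_2$ once with $\eta$ near $1$ and once with $\eta$ near $-1$. Stop at the crossing where the flow on $\mathbb Rf_2$ moves $\xi$ toward zero.
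3. Follow the flow on $\mathbb Rf_2$. Since $\xi=O(w)$, $|\eta|$ is near one and $\langle r,f_2\rangle\ne0$, it reaches $\xi=0$ in time $O(|w|)$.

By (20), the final state is $(0,\eta_*)$ with $\eta_*^2=1+(\lambda_2-\lambda_1)w^2>1$.

*Step 4: Discretization.* Let $h_1,h_2,h_3$ be the durations of the phases. In phase $j$, let both teams use the corresponding partition matrices with gap $\mu^2$ for $\lceil h_j/(\mu L)\rceil$ iterations. Denote their joint projection by $\Pi_j$, and let $\Omega(\mathcal X,\mathcal Y)=(-P\mathcal Y,Q\mathcal X)$. One iteration of (15) is the map
$$(1+\mu^2)^{-1}\Pi_j\big((1-\mu\nu)I+\mu L\Omega\big).$$
As $\mu\to0$, the map over phase $j$ converges to $e^{-\nu h_j/L}\exp(h_j\Pi_j\Omega\Pi_j)\Pi_j$. Apart from the scalar factor, this is the flow (19) with $(\check{\mathcal X},\check{\mathcal Y})=(\xi,\eta f_T)$.

The limiting map over one period therefore has the eigenvalue $\eta_*e^{-\nu(h_1+h_2+h_3)/L}$. Its modulus exceeds one when $L/\nu$ is large. Continuity of the spectral radius completes the proof. ∎

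### D. Main Results

**Theorem 2** (Characterization of safe wirings)**.** *For any wiring, the following are equivalent:*

*(a) $\delta=0$;*

*(b) the wiring is safe for all quadratic games;*

*(c) the wiring is safe for the scalar games (14).*

*If the wiring is unbiased, they are also equivalent to:*

*(d) the wiring is safe for all zero-sum games.*

*In (b) and (d), every $\mu\le\nu/(4L^2)$ works, and (10) and (12) hold in the presence of noise and gradient disagreement.*

*Proof.* Each of (b) and (d) implies (c), and Lemma 4 shows that (c) implies (a). Assume (a), and let $\mu\le\nu/(4L^2)$.

Suppose first that $Q^*=\theta^2P$. Then $\theta^2\|P\|^2$ is an eigenvalue of $PQ=\theta^2PP^*$. The operator $PQ$ is the map induced modulo constants by the stochastic matrix $C^{(21)\top}C^{(12)\top}$, so this eigenvalue is at most one. Hence $\theta\|P\|=\theta^{-1}\|Q\|\le1$ and $\rho=1$. By Lemma 1(b) or 1(c), the pair $(\theta,0)$ is admissible, and (9) holds even with $\gamma_1=\gamma_2=0$.

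If instead $P=0$, use Lemma 1(a) with $\theta$ so large that $\rho=1$ and $d\le\nu/(4L)$. Again (9) holds with $\gamma_1=\gamma_2=0$. The case $Q=0$ is symmetric. In all cases Theorem 1 applies. ∎

**Remark 1** (Fixed topologies)**.** Time variation is unnecessary if each agent of one team may be split in two. Take $r,s$ from Step 1 of Lemma 4, and choose $f\in(0,1)^{K_1}$ with $\langle f,r\rangle>0>\langle f,s\rangle$. Replace agent $k$ by two copies that observe what $k$ observed, dividing both $p_k$ and $c_{k\ell}$ in the ratio $f_k:(1-f_k)$. This composes $P$ and $Q^*$ with the same isometry, so $\delta$ is unchanged. The set of first copies has $\kappa>0$, and Lemma 3 gives divergence with fixed positive matrices.

It remains to consider games that are neither quadratic nor zero-sum. For these, the order of averaging and differentiating matters. In the *link-wise* variant of (3), the agents use the gradients
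$$\sum_\ell c_{\ell k}\widehat{\nabla_x}J_k(x_k,y_\ell),\qquad\sum_kc_{k\ell}\widehat{\nabla_y}J_\ell(x_k,y_\ell).\tag{21}$$
This requires no additional communication.

**Theorem 3** (General-sum games)**.** *(a) Under (3), there is a reciprocal wiring that is not safe for a certain game in which both teams minimize the same smooth strongly convex function. Fixed positive combination matrices witness the failure.*

*(b) Under (21), every reciprocal wiring is safe for all games satisfying Assumptions 1 and 3. Lemma 2 and Theorem 1 hold with $\theta=\rho=\chi=1$ and $d=0$.*

*Proof.* (a) Let $x\in\mathbb R^2$ and $y\in\mathbb R$. Put $z_j=(1,j,1)$ for $j=1,2,3$, and
$$a_1=(-10,-10,40),\quad a_2=(29,-8,-2),\quad a_3=(-2,-6,24).$$
The triple $(a_1^\top z,a_2^\top z,a_3^\top z)$ equals $(20,19,16)$, $(10,11,10)$ and $(0,3,4)$ at $z_1,z_2,z_3$, respectively. Thus $\max_j|a_j^\top z|$ coincides with $a_j^\top z$ near $z_j$.

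Convolve this maximum with a smooth even probability density of small support, add $\|z\|^2/2$, and call the result $\Psi$. It is even and strongly convex, has a Lipschitz gradient, and satisfies $\nabla\Psi(z_j)=a_j+z_j$. Give every agent the risk $\Psi$, so that $z^\star=0$.

Take $K_1=4$, $K_2=2$ and uniform weights. Two agents of Team 1 hold $(1,1)$ and $(1,3)$ and observe an adversary that holds $y=1$. That adversary observes their average $(1,2)$. The other three agents form the mirror image under $z\mapsto-z$. This wiring satisfies (4).

The gradient step multiplies the strategies $\pm(1,1)$ by $1+9\mu$ and all other strategies by $1+\mu$. Let $B$ be the identity matrix, modified so that the two agents at $\pm(1,1)$ exchange weight $4\mu/(1+9\mu)$. Then
$$A^{(1)}=\frac{B+\mu\mathbb 1\mathbb 1^\top/4}{1+\mu},\qquad A^{(2)}=\frac{I+\mu\mathbb 1\mathbb 1^\top/2}{1+\mu}$$
restore the initial state. For every $\mu>0$, the recursion therefore has a fixed point away from the equilibrium.

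(b) Define $\mathcal F_1,\mathcal F_2$ by link-wise averaging of $F_1,F_2$. Let $\pi_{k\ell}$ be the common value in (4), and let $z_{k\ell}=(x_k,y_\ell)$. For $\theta=1$, the left side of (6) equals
$$\sum_{k,\ell}\pi_{k\ell}(z_{k\ell}-z_c)^\top\big(F(z_{k\ell})-F(z_c)\big)\ge\nu\big(\|\check{\mathcal X}\|^2+\|\check{\mathcal Y}\|^2\big).$$
Comparison with $F_t(z_c)$ and Jensen's inequality give $\|\check{\mathcal F}_t\|\le L(\|\check{\mathcal X}\|+\|\check{\mathcal Y}\|)$. The bounds on $b$, $n$ and $e$ in the proofs of Lemma 2 and Theorem 1 are preserved under convex combinations, so those proofs apply unchanged. ∎

## V. Numerical Examples

Both examples use the game (14) with $\nu=1$ and $L=10$. All values come from closed-form expressions.

### A. Two Rings

Each team is a ring of $n=100$ agents with combination weights $1/3$. Its gap is
$$\gamma=\frac{3}{1+2\cos(2\pi/n)}-1\approx1.317\times10^{-3}.$$
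Agent $k$ of Team 1 observes agent $k$ of Team 2. In the first wiring, that agent observes $k$ in return. In the second, it observes $k+n/2$ (mod $n$).

The Fourier transform decouples the recursion. If $\lambda_j$ are the eigenvalues of the ring, the first wiring has eigenvalues $\lambda_j(1-\mu\nu\pm\mathrm i\mu L)$. In the second, those with odd $j$ become $\lambda_j(1-\mu\nu\pm\mu L)$.

| Wiring | $\delta$ | Limit on $\mu$ from (9) | Exact stability limit |
|---|---|---|---|
| Reciprocal | $0$ | $2.5\times10^{-3}$ | $2\nu/(\nu^2+L^2)\approx1.98\times10^{-2}$ |
| Antipodal | $1$ | $1.39\times10^{-4}$ | $\gamma/(L-\nu)\approx1.46\times10^{-4}$ |

The two wirings have the same number of links. The first limit is independent of $n$, while the second decays like $n^{-2}$.

### B. Cooperation Can Destabilize

Match four agents per team one-to-one, with $p^{(1)}=(2,1,1,2)/6$ and $p^{(2)}=(1,2,2,1)/6$. Every link is two-way, yet (4) fails. Let $\mu\le1/400$.

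Without cooperation ($A^{(t)}=I$), each pair runs centralized gradient play and converges. With exact averaging in each team, the network also converges. However, with agents numbered within each team, $S=\{1,2\}$ and $T=\{1,3\}$ give $\kappa=1/9$. By Lemma 3, the corresponding partition matrices cause divergence for every common gap $\gamma<7\mu/3$. This is a diffusion-driven instability in the spirit of Turing [13].

## VI. Conclusion

The reciprocity defect decides whether two competing networks can choose a step size without knowing how either team is organized. This holds for all wirings on quadratic games, and for unbiased wirings on nonlinear zero-sum games. For unbiased wirings with a positive defect, the worst-case restriction on the step size is set by the geometric mean of the two gaps. Two questions remain open: whether $\delta=0$ suffices for nonlinear zero-sum games under a biased wiring, and which wirings are safe when both the agents and the combination matrices are fixed.
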